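\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RHinf}{\mathcal{RH}_\infty}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\begin{document}
\title{On Approximate Structured Realizability\\ of Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable transfer matrix with the sparsity of a delay-free acyclic network always has a state-space realization with the same sparsity, but the number of states may grow with the network. We ask when a small structured realization can approximate it, with an error controlled by its ordinary Hankel singular values $\sigma_k$ and independent of the size of the network. If the network is a forest, or more generally excludes a fixed ladder as a minor, then $O(n\log n)$ states achieve a Hankel-norm error of $O(\log n)\,(\sigma_1\cdots\sigma_n)^{1/n}$. Apart from the two logarithms, this is the best possible worst-case bound, even for chains. For networks of bounded treewidth, the arithmetic mean takes the place of the geometric mean. We then obtain a trichotomy for classes of graphs closed under subgraphs and subdivisions. The worst-case error follows the geometric mean if the class excludes a ladder minor, decays only polynomially if it contains all ladder minors but excludes a clique minor, and does not decay at all otherwise.
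\end{abstract}

\section{Introduction}\label{sec:intro}

The number of states needed to implement a stable linear system is read off from its Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$. An exact realization needs one state for each nonzero value, and the best model with fewer than $n$ states has Hankel-norm error $\sigma_n$.

We are interested in what replaces this rule when the system is defined over a graph. Each state must then be stored at a node that has access to the signals that drive it. Lessard, Kristalny and Rantzer~\cite{lkr} call such realizations \emph{structured}. They show that every stable structured system has one, and that on a chain it can be taken minimal.

Approximation behaves differently, even on a chain. For the graph $1\to2$ and a small $\delta>0$, let
\[
G_1=\frac{2}{s+1}\bmat{\delta&0\\1&\delta}.
\]
Here $\sigma_1\ge1$ and $\sigma_1\sigma_2=\delta^2$, so some unstructured model with one state has error at most $\delta^2$. A structured model with one state leaves a node without memory, and the corresponding diagonal entry is constant. Its error is therefore at least $\delta=\sqrt{\sigma_1\sigma_2}$.

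Other graphs are much worse. The \emph{two-way ladder} of size $m$, shown in Figure~\ref{fig:ladder}, has rails $x_1\to\dots\to x_{2m}$ and $y_{2m}\to\dots\to y_1$. The input node $j_\alpha$ feeds $x_{2\alpha-1}$ and $y_{2\alpha-1}$, and the output node $i_\alpha$ is fed by $x_{2\alpha}$ and $y_{2\alpha}$. Every input reaches every output, so the averaging filter
\[
G_2=\frac{2}{s+1}\cdot\frac{\mathbf 1\mathbf 1^{\mathsf T}}{m}
\]
is structured. It has $\sigma_1=1$ and $\sigma_2=0$. However, the routes from $j_\alpha$ to $i_\alpha$ are disjoint for different $\alpha$, so any structured model with fewer than $m$ states has error at least $1/m$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[thick,>=latex,x=1.3cm,y=1cm]
\foreach \t in {1,...,6}{\node (x\t) at (\t,1){$x_{\t}$};\node (y\t) at (\t,-1){$y_{\t}$};}
\foreach \t/\u in {1/2,2/3,3/4,4/5,5/6}{\draw[->](x\t)--(x\u);\draw[->](y\u)--(y\t);}
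\foreach \a/\t/\u in {1/1/2,2/3/4,3/5/6}{
\node (j\a) at (\t,0){$j_{\a}$};\node (i\a) at (\u,0){$i_{\a}$};
\draw[->](j\a)--(x\t);\draw[->](j\a)--(y\t);
\draw[->](x\u)--(i\a);\draw[->](y\u)--(i\a);}
\end{tikzpicture}
\caption{The two-way ladder of size $m=3$.\label{fig:ladder}}
\end{figure}

These two examples are representative. Write
\begin{equation}\label{eq:means}
g_n=(\sigma_1\cdots\sigma_n)^{1/n},\qquad
a_n=\frac{\sigma_1+\dots+\sigma_n}{n},\qquad
\rho_n=\sum_{k>n}\sigma_k .
\end{equation}
We prove that on networks that exclude a fixed ladder as a minor, $O(n\log n)$ structured states achieve Hankel-norm error $O(g_n\log n)$. The constants do not depend on the number of nodes, the number of signals, or the order of the system. In particular, if $\sigma_1\le1$ and some unstructured model of order $r\ge1$ has error $\varepsilon<1$, then $g_n\le e\varepsilon$ for $n\ge r(1+\ln(1/\varepsilon))$. On these networks, structure costs only logarithmic factors.

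Our main result, Corollary~\ref{cor:main}, shows that for classes of graphs closed under subgraphs and subdivisions, ladders are the only obstruction to such a bound. Clique minors are the only obstruction to having any error bound that is independent of the network size and tends to zero.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:simple} treats forests and states the lower bounds. The general results are proved in Section~\ref{sec:main}, and Section~\ref{sec:end} lists what remains open.

\section{Literature Review}\label{sec:lit}

Our setting is that of~\cite{lkr}. Later work on exact structured realization includes network realizability of controllers~\cite{rantzer}, structured notions of controllability and observability~\cite{murota,terhorst}, and realization with a prescribed entrywise support~\cite{duli}. The construction in~\cite{lkr} for stable systems realizes each block-column separately. Reducing each column first gives a structured approximation, but on $N$ nodes it only guarantees error $\sqrt N\sigma_{n+1}$ with $Nn$ states.

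Structure-preserving model reduction has a large literature, surveyed in~\cite{cheng}; see~\cite{leiter} for a recent contribution. The closest a priori bounds come from balanced truncation with block-diagonal generalized Gramians~\cite{beck,sandberg}. They start from a given interconnection and are expressed through solutions of constrained Lyapunov inequalities for it. Clustering methods, which have been developed for trees of passive subsystems~\cite{besselink}, change the graph itself. We know of no earlier bound for structured models that uses only the ordinary Hankel singular values and is independent of $N$.

Several of our tools are borrowed. Recursive splitting into blocks of low rank is the principle of hierarchical matrices~\cite{hackbusch}. Routing pairs of nodes through hubs and separators is standard in reachability labeling~\cite{cohen,thorup}. The geometric mean enters through Weyl's determinant inequality~\cite{weyl}, and a similar determinant argument is used for greedy reduced bases in~\cite{devore}. Our interlacing number is modeled on the description of poset dimension by alternating cycles~\cite{trotter}, and Figure~\ref{fig:ladder} resembles Kelly's posets~\cite{kelly}. We use the structure theorem of~\cite{ladder} for graphs without long ladders. Section~\ref{sec:clique} adapts a path-crossing argument from~\cite{biswal} and uses a special case of a VC-dimension bound from~\cite{le}.

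\section{Preliminaries}\label{sec:prelim}

\subsection{Networks}

A \emph{network} $\Gamma$ is a finite directed acyclic graph with node set $\V$. We write $j\preceq i$ if there is a directed path from $j$ to $i$, possibly of length zero, and we define the \emph{interval}
\[
[j,i]=\{k\in\V \mid j\preceq k\preceq i\}.
\]
Links are delay-free, so the sparsity pattern $\Sp$ of $\Gamma$ has $\Sp_{ij}=1$ exactly when $j\preceq i$. These are the patterns considered in~\cite{lkr}.

Terms such as \emph{connected}, \emph{forest}, \emph{treewidth} and \emph{minor} refer to the underlying undirected graph~\cite{diestel}. The \emph{$\ell$-ladder} is the $2\times\ell$ grid, and $\mathsf K_h$ is the clique on $h$ nodes. To \emph{subdivide} a network is to replace links by directed paths. We need two standard facts about a graph of treewidth at most $w$ \cite{rs2,rs5}. They also hold for its subgraphs.
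\begin{enumerate}[{\it T}1)]
\item For any nonnegative weights on the nodes, one can delete at most $w+1$ nodes so that each remaining component has at most half of the total weight.
\item If a family of connected node sets has no $m+1$ pairwise disjoint members, then some set of at most $(w+1)m$ nodes meets every member.
\end{enumerate}

\subsection{Structured Models}

Each node has an input and an output of arbitrary dimension, possibly zero. We write $G\in\Sp(\RHinf)$ if $G$ is real-rational, proper and stable, and its block $G_{ij}$ vanishes unless $j\preceq i$. For $I,J\subseteq\V$, let $G[I,J]$ be the matrix obtained from $G$ by setting all blocks outside $I\times J$ to zero.

\begin{defn}
A \emph{structured model of order $n$} is a transfer matrix that has a realization $(A,B,C,D)$ with $A$ Hurwitz and at most $n$ states, where the states are partitioned among the nodes and all four matrices have the block pattern $\Sp$.
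\end{defn}

Orders add when structured models are added. A node $k$ is a \emph{hub} for $I\times J$ if $j\preceq k\preceq i$ for all $i\in I$ and $j\in J$.

\begin{lem}\label{lem:hub}
\begin{enumerate}[(i)]
\item If $I\times J$ has a hub, then every $F\in\RHinf$ of McMillan degree $n$ that is supported on $I\times J$ is a structured model of order $n$.
\item If a structured realization of $F$ has no state in $[j,i]$, then $F_{ij}$ is constant.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), realize the $I\times J$ submatrix minimally and assign all the states to the hub. For (ii), each nonzero term in the block expansion of $(CA^tB)_{ij}$ involves only states at nodes of $[j,i]$.
\end{proof}

\subsection{Hankel Singular Values}

Let $\sigma_k(F)$ be the Hankel singular values of $F\in\RHinf$, in decreasing order and padded with zeros. The Hankel norm is $\|F\|_H=\sigma_1(F)$, and it satisfies $\|F\|_H\le\|F\|_\infty$. The symbols $\sigma_k$, $g_n$, $a_n$ and $\rho_n$ without an argument refer to $G$, as in~\eqref{eq:means}. We study
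\[
e_n(G)=\inf\big\{\|G-\hat G\|_H \;\big|\; \hat G\text{ is a structured model of order }n\big\}.
\]
Two elementary facts are used throughout. First, $\sigma_k(G[I,J])\le\sigma_k$. Second, if several systems have pairwise disjoint rows and pairwise disjoint columns, then the norm of their sum is the largest of their norms. This holds for both the Hankel and the $\Hinf$ norm.

\begin{prop}[\cite{aak,glover}]\label{prop:aak}
Suppose $F\in\RHinf$ and $\tau\ge0$. There is an $\hat F\in\RHinf$, of McMillan degree at most the number of $\sigma_k(F)$ that exceed $\tau$, such that
\[
\|F-\hat F\|_H\le\tau\qquad\text{and}\qquad \|F-\hat F\|_\infty\le2\sum_k\min\{\sigma_k(F),\tau\}.
\]
If $\|F\|_H\le\tau$, one may take $\hat F=F(\infty)$.
\end{prop}

We call this \emph{reducing $F$ at threshold $\tau$}, and we always take $\hat F=F(\infty)$ when $\|F\|_H\le\tau$. If $F=G[I,J]$, we reduce the $I\times J$ submatrix, so $\hat F$ is supported on $I\times J$ and the $\Hinf$ error is at most $2(n\tau+\rho_n)$ for every $n$. Most of our upper bounds will therefore have the form
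\begin{equation}\label{eq:bound}
\|G-\hat G\|_H\le\lambda\tau\qquad\text{and}\qquad\|G-\hat G\|_\infty\le2\lambda\,(n\tau+\rho_n).
\end{equation}
The next lemma, a form of the inequalities of Weyl and Ky Fan, is the source of the two means.

\begin{lem}\label{lem:weyl}
Let $F$ be a submatrix of $G$, partitioned into a square array of blocks. Among the Hankel singular values of all the diagonal blocks, at most $n-1$ exceed $a_n$. If $F$ is block-triangular, at most $n-1$ exceed $g_n$.
\end{lem}
\begin{proof}
Take any $n$ positive values $s_1,\dots,s_n$ from this collection, listed block by block, with left and right singular vectors $u_t$ and $v_t$. Extended by zero, the $u_t$ are orthonormal, and so are the $v_t$. Let $H$ be the Hankel operator of $F$. The $n\times n$ matrix $M_{tt'}=\langle u_t,Hv_{t'}\rangle$ has diagonal entries $s_t$, and its $k$th singular value is at most $\sigma_k$. Hence $\sum_t s_t=\operatorname{tr}M\le na_n$. If $F$ is block-triangular, then $M$ is triangular, and $\prod_t s_t=\det M\le g_n^n$.
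\end{proof}

\section{Simple Cases}\label{sec:simple}

We begin with forests, where the construction is short and the constants are small. We then record three families of networks that limit what any construction can achieve.

\subsection{Forests}

The links of a forest may be oriented arbitrarily, so this case includes chains, broadcast trees and aggregation trees.

\begin{thm}\label{thm:forest}
Suppose $\Gamma$ is a forest and $G\in\Sp(\RHinf)$. Let $n\ge1$ and $L=\lceil\log_2n\rceil$. Then there is a structured model of order $(n-1)L$ that satisfies~\eqref{eq:bound} with $\tau=g_n$ and $\lambda=L+1$.
\end{thm}
\begin{proof}
Contracting disjoint connected sets $K_\alpha$ in a forest leaves a forest, which has no directed cycle. So the $K_\alpha$ can be ordered to make the restriction of $G$ to their union block-triangular. By Lemma~\ref{lem:weyl}, the systems $G[K_\alpha,K_\alpha]$ together have at most $n-1$ Hankel singular values above $\tau$.

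Call a connected set $K$ \emph{heavy} if $\|G[K,K]\|_H>\tau$. Root each tree and visit the nodes from the leaves upward. If what remains of the subtree rooted at the current node is heavy, add that node to a set $Y$ and delete the subtree. The deleted subtrees are disjoint, so $|Y|\le n-1$. A connected set that avoids $Y$ is contained in the subtree tested at its top node, so it is not heavy.

Return to the whole forest and call its components the pieces of level $0$. In each piece $K$, choose a node $k$ such that every component of $K\setminus\{k\}$ contains at most half of $Y\cap K$. These components $K'$ are the pieces of the next level. Let $I=\{i\in K\mid k\preceq i\}$ and $J=\{j\in K\mid j\preceq k\}$. Paths in a forest are unique, so
\[
G[K,K]=G[I,J]+\sum_{K'}G[K',K'].
\]
Apply this identity at levels $0,\dots,L-1$, and reduce each $G[I,J]$ at threshold $\tau$. Since $k$ is a hub, Lemma~\ref{lem:hub} gives structured models. By the first paragraph, they use at most $n-1$ states per level.

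Pieces of level $L$ avoid $Y$, because $(n-1)2^{-L}<1$. They are not heavy, so reducing their $G[K,K]$ gives structured constant matrices. Within a level, the errors have disjoint rows and columns. Summing over the $L+1$ levels gives~\eqref{eq:bound}.
\end{proof}

\subsection{Three Obstructions}

Besides chains and two-way ladders, we use the \emph{crossbar} of size $m$. It has nodes $x_{\alpha\beta}$ and $y_{\alpha\beta}$ for $1\le\alpha,\beta\le m$, and links
\[
x_{\alpha\beta}\to x_{\alpha,\beta+1},\qquad x_{\alpha\beta}\to y_{\alpha\beta},\qquad y_{\alpha\beta}\to y_{\alpha+1,\beta}
\]
whenever the indices are in range. Its maximum degree is at most three. The following lower bounds are proved in Appendix~\ref{sec:app}.

\begin{prop}\label{prop:lower}
Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ have finitely many nonzero terms, and let $n\ge1$. On each network below, and on each of its subdivisions, there is a $G\in\Sp(\RHinf)$ that has these Hankel singular values and satisfies the stated bound.
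\begin{enumerate}[(i)]
\item The chain with $n$ nodes: $e_{n-1}(G)\ge g_n$.
\item The two-way ladder of size $n$: $e_{n-1}(G)\ge a_n$.
\item The crossbar of size $m>n$: $e_n(G)\ge(1-n/m)\,\sigma_1$.
\end{enumerate}
\end{prop}

\section{Main Results}\label{sec:main}

The proof for forests used two properties: a forest has small separators, and its disjoint parts interact in a triangular way. Section~\ref{sec:tw} measures the first property by treewidth and the second by a new parameter. Section~\ref{sec:noladder} shows that both are bounded in the absence of long ladders. Section~\ref{sec:clique} treats networks without large clique minors by a different method. The results are assembled in Corollary~\ref{cor:main}.

\subsection{Networks of Bounded Treewidth}\label{sec:tw}

\begin{defn}[Interlacing number]
A \emph{separated family} is a set of pairs $j_\alpha\preceq i_\alpha$ whose intervals $[j_\alpha,i_\alpha]$ are pairwise disjoint. Draw an arc $\alpha\to\beta$ whenever $\alpha\ne\beta$ and $j_\alpha\preceq i_\beta$. The \emph{interlacing number} $\chi(\Gamma)$ is the least $\chi$ such that every separated family can be colored with $\chi$ colors without a monochromatic directed cycle.
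\end{defn}

For example, the two-way ladder of size $m$ has treewidth two and $\chi\ge m$.

For a node $v$ in a set $K\subseteq\V$, let $\In_K(v)=\{u\notin K\mid u\preceq v\}$ and $\Out_K(v)=\{u\notin K\mid v\preceq u\}$. A \emph{cell} of $K$ is a nonempty product $I\times J\subseteq K\times K$ such that $\In_K$ is constant on $I$, $\Out_K$ is constant on $J$, and these two constant sets are disjoint. The last condition says that $[j,i]\subseteq K$ for all $(i,j)\in I\times J$. The Hankel singular values and the norm of a cell are those of $G[I,J]$.

\begin{lem}\label{lem:pack}
Suppose $G\in\Sp(\RHinf)$, and let $I_\alpha\times J_\alpha$ be a cell of $K_\alpha$, where the sets $K_\alpha$ are pairwise disjoint. Among the Hankel singular values of all these cells, at most $n-1$ exceed $a_n$, and at most $\chi(\Gamma)(n-1)$ exceed $g_n$.
\end{lem}
\begin{proof}
The first claim is Lemma~\ref{lem:weyl}. For the second, discard the cells on which $G$ vanishes, and choose a pair $j_\alpha\preceq i_\alpha$ in each of the others. Since $[j_\alpha,i_\alpha]\subseteq K_\alpha$, these pairs form a separated family.

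Suppose $G[I_\beta,J_\alpha]\ne0$ with $\alpha\ne\beta$. Then $j\preceq i$ for some $j\in J_\alpha$ and $i\in I_\beta$. Since $\Out_{K_\alpha}$ is constant on $J_\alpha$, we have $j_\alpha\preceq i$. Since $\In_{K_\beta}$ is constant on $I_\beta$, we then have $j_\alpha\preceq i_\beta$, so $\alpha\to\beta$. Color the family with $\chi(\Gamma)$ colors. The cells of one color, suitably ordered, are the diagonal blocks of a block-triangular submatrix of $G$, and Lemma~\ref{lem:weyl} applies to each color.
\end{proof}

We now split $G$ into cells. A set $Z\subseteq\V$ \emph{serves} the pair $(i,j)$ if it meets $[j,i]$. Given sets $\emptyset=Z_0\subseteq Z_1\subseteq\cdots$, let $G^{(d)}$ be obtained from $G$ by setting to zero all blocks served by $Z_d$. The \emph{pieces of level $d$} are the components of $\Gamma-Z_d$. A \emph{layer of level $d$} is a sum of systems $G[I,J]$ over cells of these pieces, with at most one cell from each piece.

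\begin{lem}\label{lem:tile}
Suppose $\Gamma$ has treewidth at most $w$ and $G\in\Sp(\RHinf)$. Let $\kappa=4^{6(w+1)}$. For any nonnegative node weights $\mu$, the sets $Z_d$ can be chosen so that the following hold for all $d\ge0$.
\begin{enumerate}[(i)]
\item Each piece $K$ of level $d$ has $\mu(K)\le2^{-d}\mu(\V)$.
\item $G^{(d)}$ is a sum of at most $\kappa$ layers of level $d$.
\item $G^{(d)}-G^{(d+1)}$ is a sum of at most $\kappa$ layers of level $d$ in which every cell has a hub.
\end{enumerate}
\end{lem}
\begin{proof}
For a piece $K$, let $\partial K\subseteq Z_d$ be its set of outside neighbors. We maintain the bound $|\partial K|\le4(w+1)$, which is trivial at level $0$. Apply {\it T}1 to the subgraph on $K\cup\partial K$, with unit weights on $\partial K$ and zero weights on $K$, to get a set $X_1$. Apply it to the subgraph on $K$ with the weights $\mu$ to get a set $X_2$. Put $X_K=(X_1\cup X_2)\cap K$, and form $Z_{d+1}$ by adding all the sets $X_K$ to $Z_d$.

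A new piece $K'\subseteq K$ avoids $X_2$, so $\mu(K')\le\mu(K)/2$. This gives (i). Every node of $\partial K'$ outside $X_1\cup X_2$ belongs to $\partial K$, and it lies in the same component of $(K\cup\partial K)\setminus X_1$ as $K'$. Hence $|\partial K'|\le2(w+1)+|\partial K|/2\le4(w+1)$.

Classify the nodes of $K$ as rows by their predecessors under $\preceq$ in $\partial K\cup X_K$, and as columns by their successors in that set. This partitions $K\times K$ into at most $\kappa$ products $I\times J$. Any path that enters or leaves $K$ passes through $\partial K$. Therefore $\In_K$ is constant on $I$ and $\Out_K$ is constant on $J$. If these two sets meet, then $Z_d$ serves every pair of the product. Otherwise the product is a cell, and $Z_d$ serves none of its pairs. Moreover, $Z_d$ serves every pair $j\preceq i$ that does not lie in a single piece. So $G^{(d)}$ is the sum of $G[I,J]$ over these cells, which proves (ii).

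For a pair $(i,j)$ in one of these cells, $[j,i]\cap Z_{d+1}=[j,i]\cap X_K$, and this set is the same for all pairs of the cell. Thus $G^{(d)}-G^{(d+1)}$ is the sum over those cells for which the set is nonempty, and any of its elements is a hub.
\end{proof}

The reduced models below are built from the identity
\begin{equation}\label{eq:tele}
G=\sum_{d=0}^{L-1}\big(G^{(d)}-G^{(d+1)}\big)+G^{(L)}
\end{equation}
by reducing every cell of level $d$ at a threshold $\tau_d$. By Lemma~\ref{lem:hub}, the result is a structured model provided that the cells of $G^{(L)}$ have Hankel norm at most $\tau_L$, since those cells are then replaced by structured constants.

\begin{thm}\label{thm:tw}
Suppose $\Gamma$ has treewidth at most $w$ and $G\in\Sp(\RHinf)$. Let $n\ge1$, and let
\[
(\tau,m)=\big(g_n,\ \chi(\Gamma)(n-1)\big)\qquad\text{or}\qquad(\tau,m)=(a_n,\ n-1).
\]
Put $L=\lceil\log_2((w+1)m+1)\rceil$. Then there is a structured model of order $\kappa mL$ that satisfies~\eqref{eq:bound} with $\lambda=\kappa(L+1)$.
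\end{thm}
\begin{proof}
Call a connected set \emph{heavy} if it has a cell of Hankel norm greater than $\tau$. By Lemma~\ref{lem:pack}, there are no $m+1$ disjoint heavy sets. By {\it T}2, some set $Y$ with $|Y|\le(w+1)m<2^L$ meets all heavy sets. Apply Lemma~\ref{lem:tile} with $\mu(K)=|K\cap Y|$. The pieces of level $L$ avoid $Y$, so they are not heavy, and we may take $\tau_d=\tau$ for all $d$ in~\eqref{eq:tele}.

There are at most $\kappa L$ layers below level $L$, and each uses at most $m$ states by Lemma~\ref{lem:pack}. There are at most $\kappa(L+1)$ layers in all. The cells of a layer have disjoint rows and columns, so each layer contributes at most $\tau$ to the Hankel error and at most $2(n\tau+\rho_n)$ to the $\Hinf$ error.
\end{proof}

\subsection{Networks without Long Ladders}\label{sec:noladder}

The interlacing number behaves well under two operations.

\begin{lem}\label{lem:chi}
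\begin{enumerate}[(i)]
\item $\chi(\Gamma)\le2\chi(\Gamma-k)+1$ for every node $k$.
\item If $\Gamma$ is the union of networks $\Gamma_1$ and $\Gamma_2$ that share at most one node, then $\chi(\Gamma)\le\max\{\chi(\Gamma_1),\chi(\Gamma_2)\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a separated family. For (i), at most one of its intervals contains $k$, and that pair gets its own color. Every other pair has $j_\alpha\not\preceq k$ or $k\not\preceq i_\alpha$, and we divide these pairs into two groups accordingly. Within a group, no path from a $j_\alpha$ to an $i_\beta$ passes through $k$. Each group is therefore a separated family of $\Gamma-k$ with the same arcs.

Part (ii) is clear if the networks are disjoint, so suppose they share the node $v$. After adding the pair $v\preceq v$ if necessary, exactly one interval of the family contains $v$. Give it the index $0$. Every other interval lies in $\Gamma_1-v$ or in $\Gamma_2-v$. Call the corresponding index sets $\mathcal A_1$ and $\mathcal A_2$.

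For $t=1,2$, let $\pi_t$ fix the nodes of $\Gamma_t$ and send all other nodes to $v$. If $x\preceq y$ in $\Gamma$, then $\pi_tx\preceq\pi_ty$ in $\Gamma_t$. Also,
\begin{equation}\label{eq:proj}
j_0\preceq\pi_tj_0\preceq v\preceq\pi_ti_0\preceq i_0 .
\end{equation}
So the pairs in $\mathcal A_t$, together with the pair $\pi_tj_0\preceq\pi_ti_0$ as index $0$, form a separated family of $\Gamma_t$. Color both families from a common set of $\max\{\chi(\Gamma_1),\chi(\Gamma_2)\}$ colors, and permute the colors so that they agree on index $0$.

Suppose the combined coloring has a monochromatic cycle in $\Gamma$. By symmetry, assume it meets $\mathcal A_1$. It cannot lie entirely in $\mathcal A_1$, so it contains a segment
\[
\beta\to\alpha_1\to\dots\to\alpha_q\to\beta'
\]
with $\alpha_1,\dots,\alpha_q\in\mathcal A_1$ and $\beta,\beta'\in\mathcal A_2\cup\{0\}$.

If $\beta$ or $\beta'$ is $0$, then index $0$ has the color of the cycle. Applying $\pi_1$ and~\eqref{eq:proj} gives $\pi_1j_0\preceq i_{\alpha_1}$ and $j_{\alpha_q}\preceq\pi_1i_0$. So $0\to\alpha_1\to\dots\to\alpha_q\to0$ is a monochromatic cycle in $\Gamma_1$, a contradiction.

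Otherwise $\beta,\beta'\in\mathcal A_2$, and applying $\pi_1$ gives $j_{\alpha_q}\preceq v\preceq i_{\alpha_1}$. If $q\ge2$, this closes a monochromatic cycle in $\mathcal A_1$. If $q=1$, it puts $v$ in the interval of $\alpha_1$. Both are impossible.
\end{proof}

Graphs without long ladders are built from exactly these operations, by a theorem of Huynh, Joret, Micek, Seweryn and Wollan.

\begin{prop}[\cite{ladder}]\label{prop:ladder}
For every $\ell$ there is a $t$ with the following property. The nodes of any graph with no $\ell$-ladder minor can be labeled with $t$ labels so that adjacent nodes have different labels and, in every $2$-connected subgraph, some label occurs exactly once.
\end{prop}

\begin{thm}\label{thm:ladder}
Suppose $\Gamma$ has no $\ell$-ladder minor, $G\in\Sp(\RHinf)$, and $n\ge1$.
\begin{enumerate}[(i)]
\item There is a structured model of order $cn\log_2(2n)$ that satisfies~\eqref{eq:bound} with $\tau=g_n$ and $\lambda=c\log_2(2n)$. Here $c$ depends only on $\ell$.
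\item If $\sigma_k\le k^{-b}$ for all $k$, with $b>1$, then there is a structured model $\hat G$ of order $c'n$ with $\|G-\hat G\|_\infty\le c'n^{1-b}$. Here $c'$ depends only on $\ell$ and $b$.
\end{enumerate}
\end{thm}
\begin{proof}
We claim that a network with a labeling as in Proposition~\ref{prop:ladder} has treewidth at most $w=t-1$ and interlacing number at most $\chi=2^t-1$. If $t=1$, there are no links and the claim is clear. In general, a graph is assembled from its blocks by unions that share at most one node. Such unions do not increase the larger of the two treewidths, nor, by Lemma~\ref{lem:chi}(ii), the larger of the two interlacing numbers. Each block is a single node, a single link, or $2$-connected, so it has a node whose label is unique in the block. Deleting that node leaves a valid labeling with $t-1$ labels. Restoring it adds at most one to the treewidth, and Lemma~\ref{lem:chi}(i) completes the induction. Part (i) now follows from Theorem~\ref{thm:tw}.

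For (ii), implied constants depend only on $\ell$ and $b$. We have $g_k\le(k!)^{-b/k}\le(e/k)^b$. For $x>0$, apply Lemma~\ref{lem:pack} with $k=\lceil ex^{-1/b}\rceil$ in place of $n$. It shows that cells of disjoint sets have at most $\chi e\,x^{-1/b}$ Hankel singular values above $x$ in total.

Let $\tau=n^{-b}$, and define the \emph{mass} of a cell with Hankel singular values $s_k$ to be $\sum_k\min\{s_k,\tau\}$. The total mass of cells of disjoint sets is at most
\[
\Phi=\int_0^\tau\chi e\,x^{-1/b}\,dx=O(n^{1-b}).
\]
For each $q\ge1$, {\it T}2 gives a set $Y_q$ of at most $(w+1)2^q$ nodes that meets every connected set having a cell of mass greater than $2^{-q}\Phi$. Apply Lemma~\ref{lem:tile} with $\mu(K)=\sum_q4^{-q}|K\cap Y_q|$, so that $\mu(\V)\le w+1$. If a piece $K$ of level $d$ has a cell with mass in $(2^{-q}\Phi,\,2^{1-q}\Phi]$, then $4^{-q}\le\mu(K)\le2^{-d}(w+1)$. So every cell of level $d$ has mass $O(2^{-d/2}\Phi)$.

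In~\eqref{eq:tele}, take $\tau_d=2^{d/4}\tau$, and choose $L$ so that $\tau_L\ge1\ge\sigma_1$. A layer of level $d$ uses at most $\chi e\,n\,2^{-d/(4b)}$ states. Since $\min\{s_k,\tau_d\}\le2^{d/4}\min\{s_k,\tau\}$, Proposition~\ref{prop:aak} bounds its $\Hinf$ error by $O(2^{-d/4}\Phi)$. Both bounds are geometric in $d$, and summing them proves (ii).
\end{proof}

Part (ii) contains no logarithm. Up to a constant, it is the guarantee that unstructured balanced truncation provides under the same hypothesis.

\subsection{Networks without Large Clique Minors}\label{sec:clique}

Networks such as planar grids have no separators of bounded size. We show that a bounded number of hubs can still serve almost all pairs.

\begin{lem}\label{lem:serve}
Suppose $\Gamma$ has no $\mathsf K_h$ minor, where $h\ge2$. Let $p$ and $q$ be probability vectors on $\V$, and give the pair $(i,j)$ probability $p_iq_j$. For each $\eta\in(0,1]$, there is a set $Z$ of at most $4h^8\eta^{-2h^2}$ nodes such that the pairs $j\preceq i$ not served by $Z$ have total probability less than $\eta$.
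\end{lem}
\begin{proof}
Give the links distinct powers of two as lengths, so that each pair $j\preceq i$ has a unique shortest directed path. Put $\theta=\eta^{h^2}/h^4$ and start with $Z=\emptyset$. Let $U$ be the set of pairs $j\preceq i$ not yet served, and suppose its probability is at least $\eta$. We will find at most $2/\theta$ nodes that serve a part of $U$ of probability at least $\theta/2$. This step can be repeated at most $2/\theta$ times, which proves the lemma.

Draw $j_1,\dots,j_h$ from $q$ and $i_1,\dots,i_h$ from $p$, all independently. By Jensen's inequality applied twice, all $h^2$ pairs $(i_\beta,j_\alpha)$ lie in $U$ with probability at least $\eta^{h^2}$. In that event, let $P_{\alpha\beta}$ be the shortest path from $j_\alpha$ to $i_\beta$. We claim that $P_{\alpha\beta}$ meets $P_{\alpha'\beta'}$ for some $\alpha\ne\alpha'$ and $\beta\ne\beta'$.

Suppose not. Call a node of $P_{\alpha\beta}$ \emph{early} if it lies on $P_{\alpha\beta'}$ for some $\beta'\ne\beta$, and \emph{late} if it lies on $P_{\alpha'\beta}$ for some $\alpha'\ne\alpha$. By our supposition, no node is both. The first node is early and the last is late. Since shortest paths are unique, the late nodes form a final segment of $P_{\alpha\beta}$. Let $Y_\beta$ be the union over $\alpha$ of these final segments, and let $X_\alpha$ be the union over $\beta$ of the remaining initial segments. These $2h$ sets are nonempty and connected. They are also disjoint. Indeed, a node of $X_\alpha$ lies only on paths with first index $\alpha$, while a node of $Y_\beta$ lies on at least two paths, all with second index $\beta$. Each $P_{\alpha\beta}$ contains a link from $X_\alpha$ to $Y_\beta$. The sets $X_\alpha\cup Y_\alpha$ thus form a $\mathsf K_h$ minor, and this contradiction proves the claim.

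By a union bound over the four indices, two independent random pairs both lie in $U$ and have intersecting paths with probability at least $\theta$. So there is a directed path $P$ that meets the paths of a set $U'\subseteq U$ of probability at least $\theta$.

For each $j$ that reaches $P$, place the weight $q_j$ on the first node of $P$ that $j$ reaches. Walk along $P$, and mark a node whenever the weight collected since the previous mark reaches $\theta/2$. There are at most $2/\theta$ marks, and each maximal run of unmarked nodes has weight less than $\theta/2$.

For $(i,j)\in U'$, the interval $[j,i]$ contains the nonempty segment of $P$ from the first node reached by $j$ to the last node that reaches $i$. If no mark serves $(i,j)$, this segment lies in one unmarked run, and that run is determined by $i$. Such pairs therefore have total probability at most $\theta/2$, and the marks serve the rest of $U'$.
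\end{proof}

The next lemma is a special case of the bound on directed balls in~\cite{le}. We include the short proof for acyclic graphs.

\begin{lem}\label{lem:vc}
Suppose $\Gamma$ has no $\mathsf K_h$ minor and $Z\subseteq\V$. As $v$ ranges over $\V$, the set $\{z\in Z\mid v\preceq z\}$ takes at most $(|Z|+1)^{h-1}$ values. So does the set $\{z\in Z\mid z\preceq v\}$.
\end{lem}
\begin{proof}
If the first claim fails, the Sauer--Shelah lemma~\cite{sauer} gives $z_1,\dots,z_h\in Z$ such that $T(v)=\{\alpha\mid v\preceq z_\alpha\}$ takes every value in $2^{\{1,\dots,h\}}$. Let $X_\alpha=\{v\mid T(v)=\{\alpha\}\}$. A directed path from a node of $X_\alpha$ to $z_\alpha$ stays in $X_\alpha$, so $X_\alpha$ is connected and contains $z_\alpha$. For $\alpha\ne\beta$, take a node that is maximal under $\preceq$ among those with $T(v)=\{\alpha,\beta\}$. The next node on a path to $z_\alpha$ lies in $X_\alpha$, and the next node on a path to $z_\beta$ lies in $X_\beta$. This gives a $\mathsf K_h$ minor, a contradiction. The second claim follows by reversing the links.
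\end{proof}

\begin{thm}\label{thm:clique}
For every $h\ge2$, there are constants $c,\gamma>0$ such that, if $\Gamma$ has no $\mathsf K_h$ minor and $G\in\Sp(\RHinf)$, then
\[
e_n(G)\le c\,n^{-\gamma}\sum_k\sigma_k\qquad\text{for all }n\ge1 .
\]
\end{thm}
\begin{proof}
We may assume $\sum_k\sigma_k=1$. Write the Hankel operator of $G$ as $\sum_k\sigma_ku_kv_k^*$, and let $u_{k,i}$ and $v_{k,j}$ be the components of the singular vectors at nodes $i$ and $j$. Then
\[
p_i=\sum_k\sigma_k\|u_{k,i}\|^2\qquad\text{and}\qquad q_j=\sum_k\sigma_k\|v_{k,j}\|^2
\]
are probability vectors, and the Cauchy--Schwarz inequality gives $\|G_{ij}\|_H^2\le p_iq_j$.

Let $\varepsilon\in(0,1]$ and take $Z$ from Lemma~\ref{lem:serve} with $\eta=\varepsilon^2$. The squared norm of a block operator is at most the sum of the squared norms of its blocks. So dropping all blocks of $G$ not served by $Z$ causes a Hankel error of at most $\varepsilon$.

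By Lemma~\ref{lem:vc}, the served pairs split into at most $R=(|Z|+1)^{2h}$ disjoint products $I\times J$, each with a hub in $Z$. Reduce each $G[I,J]$ at threshold $\varepsilon/R$. Its Hankel singular values sum to at most one, so this takes at most $R/\varepsilon$ states. We obtain a structured model of order $R^2/\varepsilon$ with error at most $2\varepsilon$. The order is bounded by a polynomial in $1/\varepsilon$ that depends only on $h$. This proves the bound for large $n$, and $e_n(G)\le1$ covers the remaining $n$.
\end{proof}

We can now state the classification. Let $\mathcal C$ be a class of undirected graphs, and let $\sigma$ be a nonnegative nonincreasing sequence with finitely many nonzero terms. Define $E_n(\sigma)$ to be the supremum of $e_n(G)$ over all networks whose underlying graph is in $\mathcal C$, and all $G\in\Sp(\RHinf)$ with Hankel singular values $\sigma$. This is the best error bound that holds throughout $\mathcal C$ and depends only on $\sigma$. Without structural constraints, it would be $\sigma_{n+1}$.

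\begin{cor}[Main Result]\label{cor:main}
Suppose $\mathcal C$ is closed under subgraphs and subdivisions and contains a graph with an edge. Exactly one of the following cases occurs. The bounds hold for all $\sigma$ and all $n\ge1$, with constants $c,\gamma>0$ that depend only on $\mathcal C$, and with $n'=\lceil cn\log_2(2n)\rceil$.
\begin{enumerate}[(i)]
\item Some ladder is not a minor of any graph in $\mathcal C$. Then
\[
E_{n-1}(\sigma)\ge g_n\qquad\text{and}\qquad E_{n'}(\sigma)\le c\,g_n\log_2(2n).
\]
\item Every ladder is a minor of a graph in $\mathcal C$, but some clique is not. Then
\[
E_{n-1}(\sigma)\ge a_n\qquad\text{and}\qquad E_n(\sigma)\le c\,n^{-\gamma}\sum_k\sigma_k .
\]
If $\mathcal C$ has bounded treewidth, then also $E_{n'}(\sigma)\le c\,a_n\log_2(2n)$.
\item Every clique is a minor of a graph in $\mathcal C$. Then $E_n(\sigma)=\sigma_1$.
\end{enumerate}
\end{cor}
\begin{proof}
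Every ladder is a minor of a clique, so the cases are exclusive and exhaustive. The upper bounds are Theorems~\ref{thm:ladder}, \ref{thm:clique} and~\ref{thm:tw}, together with the trivial bound $e_n(G)\le\sigma_1$.

For the lower bounds, recall that a graph with a minor of maximum degree at most three contains a subdivision of that minor as a subgraph~\cite{diestel}. In every case, $\mathcal C$ contains all paths. In case (ii), it contains a subdivision of every ladder. After subdividing the rungs once more, it contains a subdivision of every two-way ladder. In case (iii), it contains a subdivision of every crossbar. Now apply Proposition~\ref{prop:lower}, letting $m\to\infty$ in case (iii).
\end{proof}

Case (i) includes forests, cactus graphs, and graphs that become forests after deleting a fixed number of nodes. Case (ii) includes the graphs of treewidth at most two and the planar graphs. Case (iii) includes the graphs of maximum degree three, so bounded degree alone gives no guarantee.

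\section{Concluding Remarks}\label{sec:end}

Corollary~\ref{cor:main} identifies the network classes on which the usual Hankel singular values predict the cost of a structured implementation. The results also have a consequence for exact realization. If $G$ is stable with McMillan degree $r$, then $g_{r+1}=\rho_{r+1}=0$. In case (i), Theorem~\ref{thm:ladder} therefore gives an exact structured realization with $O(r\log(2r))$ states, however large the network is. In the other two cases, no bound in terms of $r$ exists, even for $r=1$.

Several gaps remain. The geometric-mean and arithmetic-mean bounds are sharp only up to a logarithmic factor in the order and another in the error, and we do not know whether these factors are needed. The constants are small for forests, but in Theorem~\ref{thm:tw} they are exponential in the treewidth. For planar networks and the other classes of unbounded treewidth in case (ii), the exponent $\gamma$ that we obtain is small, and it is open whether the arithmetic-mean bound holds there. Finally, we have considered only stable systems and delay-free links.

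\appendix

\section{Proof of the Lower Bounds}\label{sec:app}

We prove Proposition~\ref{prop:lower}.

\begin{proof}
For a real matrix $M$, the Hankel singular values of $\frac{2}{s+1}M$ are the singular values of $M$. Each construction below uses such a system for the leading values of $\sigma$. Each remaining nonzero value $\sigma_k$ is supplied by a decoupled channel $\frac{2\sigma_k}{s+1}$ whose input and output are at the same node. These extra channels do not affect the bounds, which are all obtained from submatrices of the error. Nodes created by subdivision have no inputs or outputs.

(i) If $\sigma_n=0$, the bound is trivial. Otherwise, there is a real lower-triangular $n\times n$ matrix $M$ with singular values $\sigma_1,\dots,\sigma_n$ and all diagonal entries equal to $g_n$~\cite{horn1,gmd}. Place $\frac{2}{s+1}M$ on the chain. A structured model $\hat G$ of order $n-1$ has no state at one of the $n$ original nodes, say $i$. Since $[i,i]=\{i\}$, Lemma~\ref{lem:hub} shows that $\hat G_{ii}$ is constant. The error is therefore at least $g_n$.

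(ii) There is a real symmetric $n\times n$ matrix $M$ with eigenvalues $\sigma_1,\dots,\sigma_n$ and all diagonal entries equal to $a_n$~\cite{horn2}. We have $j_\alpha\preceq i_\beta$ along the $x$-rail if $\alpha\le\beta$, and along the $y$-rail if $\alpha>\beta$. So $\frac{2}{s+1}M$, with inputs at the $j_\alpha$ and outputs at the $i_\beta$, is structured. The $n$ intervals
\[
[j_\alpha,i_\alpha]=\{j_\alpha,\,x_{2\alpha-1},\,x_{2\alpha},\,i_\alpha\}
\]
are disjoint, and they remain disjoint after subdivision. A structured model of order $n-1$ has no state in one of them. The corresponding entry of the model is constant, so the error is at least $a_n$.

(iii) Put the inputs at $j_\alpha=x_{\alpha1}$ and the outputs at $i_\beta=y_{m\beta}$. Every input reaches every output, so we may take $M=\sigma_1\mathbf 1\mathbf 1^{\mathsf T}/m$. Each node is reached by only one of the $j_\alpha$ or reaches only one of the $i_\beta$, and this remains true after subdivision. So the intervals $[j_\alpha,i_\beta]$ that contain a given node correspond to entries in a single row or a single column of $M$. By Lemma~\ref{lem:hub}, a structured model of order $n$ is constant on some $(m-n)\times(m-n)$ submatrix. On that submatrix, $G$ has Hankel norm $(1-n/m)\,\sigma_1$.
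\end{proof}

\end{document}
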